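# Consistent Anomaly Detection Locates Smooth Level Sets at the Minimax Exponent Exactly up to Dimension Five

Claude

*Autonomous unpublished manuscript*

## Abstract

Axioms for anomaly detection describe how a method should behave, but they do not say how much accuracy this behaviour costs. We determine the cost of the Consistency axiom of Wyke and Urner in a standard statistical model. The data are $n$ independent points in $\mathbb R^D$, and anomalies are the points where the density is below a given level. The level set has a smooth (rolling ball) boundary, and the density leaves the level at least linearly. A method has resolution $\varepsilon$ if it correctly labels all points at distance at least $\varepsilon$ from this boundary. Up to logarithmic factors, the best resolution without axioms is $n^{-2/(D+5)}$. We prove that under Consistency it is $n^{-\min\{2/(D+5),\,1/D\}}$. Thus, in this model, the axiom leaves the exponent unchanged up to dimension five and worsens it in every higher dimension. The lower bound holds for every consistent distance-based method. The upper bound is attained by a single minimum cut computation, which also satisfies Richness and Permutation Invariance.

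## 1 Introduction

### 1.1 Background

Wyke and Urner [17, 18] proposed to compare anomaly detection methods by the axioms they satisfy. Their central axiom, Consistency, asks that the output stay the same when inliers move closer together and outliers move away from all points. They showed that it is incompatible with Scale Invariance and Richness taken together, so a user has to give up one of the three.

A user who knows the density level below which points count as anomalous can give up Scale Invariance. This user would still like to know whether a consistent method can be accurate. The axiom is restrictive for two reasons. Outliers may be moved away, so they cannot serve as evidence that a nearby point is normal. Inliers may be moved together, so a denser normal region must not cause any further point to be accepted. Thresholding a kernel density estimate already fails on the first count.

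We ask how much more data a consistent method needs than an unrestricted one.

### 1.2 Organization

- Section 2 discusses related work and the ideas we borrow.
- Section 3 defines the model and proves the lower and upper bounds.
- Section 4 summarizes the results and their limits.

### 1.3 Theory

We consider densities on $\mathbb R^D$, for fixed $D$, whose level set has a rolling ball boundary and a linear margin (Definition 1). The goal is to label correctly all sample points at distance at least $\varepsilon$ from the boundary. Table 1 gives the sample size that is necessary and sufficient for this.

| Requirement on the method | $D\le5$ | $D\ge6$ |
|---|---|---|
| None | $\varepsilon^{-(D+5)/2}$ | $\varepsilon^{-(D+5)/2}$ |
| Consistency | $\varepsilon^{-(D+5)/2}$ | $\varepsilon^{-D}$ |
| Consistency, Richness, Permutation Invariance | $\varepsilon^{-(D+5)/2}$ | $\varepsilon^{-D}$ |

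*Table 1: Sample sizes for resolution $\varepsilon$, up to logarithmic factors. The first row is a benchmark; the other two are our contribution.*

The lower bound says that a consistent method cannot locate the boundary much more finely than the spacing $n^{-1/D}$ of the sample. We prove it by coupling two independent samples so that every distance in the second is at most the corresponding distance in the first, although the second has more anomalies. Both boundaries in this example are spheres.

For the upper bound, we accept the set of points that maximizes its total pairwise kernel weight minus a price per point. This rule is easily seen to be consistent, and the difficulty lies in its accuracy. For $D\ge5$ a point near the boundary may have only polylogarithmically many neighbours, while the density differs from the level by a negative power of $n$. We show that the cut averages this noise along the boundary.

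## 2 Related Work

### 2.1 Axiomatic analysis

The axioms of [17, 18] adapt Kleinberg's axioms for clustering [8], which also led to axioms for quality measures [2] and to property-based classifications of methods [1]. These works study which properties can hold together. We are not aware of earlier minimax rates under the Consistency axiom for anomaly detection. Our proof that the minimum cut rule is consistent is Kleinberg's argument for sum-of-pairs objectives. The closest result in spirit is that of Moitra, Perry and Wein [10], who showed that tolerating seemingly helpful changes to the data shifts the threshold for community detection.

### 2.2 Level set estimation

Treating anomaly detection as density level set estimation is standard [14], as are rolling ball conditions [16]. The exponent $2/(D+5)$ goes back to Tsybakov's results on star-shaped sets with smooth boundary [15]. We claim no novelty for it and include a short proof for our class. For Lipschitz boundaries and a linear margin, the optimal exponent in Hausdorff distance is $1/(D+2)$ [13, 15]. Statistical guarantees for DBSCAN and for nearest neighbour detectors appear in [6, 7]. None of these works imposes Consistency.

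### 2.3 Graph cuts and random surfaces

Our objective, and its reduction to a minimum cut, are those of Goldberg's densest subgraph algorithm [5]. For the related Cheeger cuts of random geometric graphs, convergence is known down to the connectivity scale [12]. García Trillos, Murray and Thorpe [4] obtained rates for these cuts without claiming optimality.

Our upper bound borrows an idea from Dembin, Elboim, Hadas and Peled [3], who study lattice surfaces with quadratic energy in a random environment. They shift the environment without changing its law, and use concentration of the optimal value to localize the surface. Their critical surface dimension, four, corresponds to our $D=5$. Our energy is not quadratic in the height of the surface, so we replace their shift by a volume-preserving bending and add an induction over scales. Our lower bound uses Moser's method [11] of transporting a density along a path, applied to all $n$ points at once.

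## 3 Theory

### 3.1 Setup

#### 3.1.1 Notation and basic definitions

We write $[n]=\{1,\dots,n\}$, $\Lambda=\ln n$, and $B(o,r)$ for an open ball. A *method* $f$ maps the matrix $d=(d_{ij})$ of distances between $n$ points of a metric space to a set $f(d)\subseteq[n]$ of outliers. The other indices are inliers. The method may depend on $n$, on the order of the points and on the constants below.

Fix $D\ge1$, $R\in(0,1/20]$ and $\kappa\in(0,1]$. Throughout, $n$ is sufficiently large in terms of these constants. We choose the unit of length so that the density level is $1$.

**Definition 1 (Regular density).** A probability density $p$ on $\mathbb R^D$ is *regular*, with nonempty compact normal region $G$, if the following hold.

- Every point of $\partial G$ lies on the boundaries of two open balls of radius $R$, one contained in $G$ and one in its complement.
- With $t(x)=\min\{\operatorname{dist}(x,\partial G),R\}$, we have $p\ge1+\kappa t$ on $G$ and $p\le1-\kappa t$ outside $G$.

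**Definition 2 (Resolution).** A method has *resolution* $\varepsilon$ if the following holds for every regular $p$, with probability at least $2/3$ over $n$ independent points from $p$. Given their Euclidean distances, the method labels every point at distance at least $\varepsilon$ from $\partial G$ correctly, that is, as an inlier exactly when it lies in $G$.

**Observation 1.** *If $\operatorname{dist}(x,\partial G)\ge\varepsilon$ and $\varepsilon<R$, there is a ball $B(o,R)$ on the same side of $\partial G$ as $x$ with $|x-o|\le R-\varepsilon$. On this ball, $|p(x')-1|\ge\kappa(R-|x'-o|)$.*

If the distance is at least $R$, take $o=x$. Otherwise take the ball on the side of $x$ at the nearest boundary point. The opposite ball forces $x$ and $o$ onto the same normal ray.

#### 3.1.2 Axioms for anomaly detection

The first three axioms are from [17]. We add the fourth because our bounds apply to it too.

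1. **Consistency (C).** Suppose $d'_{ij}\le d_{ij}$ whenever $i,j\notin f(d)$, and $d'_{ij}\ge d_{ij}$ for all other pairs. Then $f(d')=f(d)$. We call such a $d'$ a *consistent transformation* of $d$.
2. **Richness (R).** Every subset of $[n]$ of size at most $n/2$ is the output for some metric with positive distances.
3. **Permutation Invariance (PI).** Reordering the points reorders the output accordingly.
4. **Monotonicity (M).** If $d'\le d$ entrywise, then $f(d')\subseteq f(d)$.

### 3.2 Relationships between the axioms and resolution

Set $\alpha=\min\{2/(D+5),1/D\}$.

**Theorem 1.** *Fix $D$, $R$ and $\kappa$. There is a constant $C=C(D)$ such that, for regular densities and all sufficiently large $n$:*

1. *No method satisfying (C) has resolution $\Lambda^{-4}n^{-\alpha}$. The same holds for (M).*
2. *A method satisfying (C), (R), (PI) and (M), computed by one minimum cut on $n+2$ nodes, has resolution $\Lambda^{C}n^{-\alpha}$.*

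The first part follows from Observation 2 for $D\le5$ and from Theorem 2 for $D\ge5$. Sections 3.2.3 to 3.2.5 prove the second part.

#### 3.2.1 Methods without axioms

We first define the densities used in both lower bounds. Let $r_0=1/10$. Fix a radial, Lipschitz, compactly supported density $p_0$ with $p_0(x)=1+2(r_0-|x|)$ for $|x|\le2r_0$ and $p_0\le0.8$ elsewhere.

For small $\varepsilon$, choose a smooth function $\psi$, supported in an interval independent of $\varepsilon$, with

$$|\psi|\le1,\qquad|\psi'|\le\tfrac1{20},\qquad\psi=1\text{ on }[-20,20],\qquad\int\psi\Big(\frac{|x|-r_0}{\varepsilon}\Big)dx=0.$$

The last condition is met by subtracting a multiple of a wider bump with disjoint support. For a smooth function $\beta$ from the unit sphere to $[0,1]$, let

$$p_\beta(x)=p_0(x)-20\varepsilon\,\beta\Big(\frac x{|x|}\Big)\psi\Big(\frac{|x|-r_0}{\varepsilon}\Big).$$

This is a density. On $B(0,2r_0)$ its radial derivative lies in $[-3,-1]$, and it equals $1$ at radius $r_0-10\varepsilon\beta$. It is therefore regular whenever this surface satisfies the ball condition. In particular $p_0$ and $p_1$ are regular.

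**Observation 2.** *For regular densities, some method has resolution $O((\Lambda/n)^{2/(D+5)})$, and no method has resolution $\Lambda^{-1}n^{-2/(D+5)}$.*

*Proof.* Consider balls of radius $R/2$ and their caps of depth $\varepsilon/4$. These caps all have the same volume $v$, of order $\varepsilon^{(D+1)/2}$. Call a cap *dense* if it contains at least $nv$ sample points. Accept a point if it lies in a ball all of whose caps are dense. This rule is invariant under isometries, so it depends only on the distances.

Caps have finite VC dimension. By the relative VC inequality, with probability $1-o(1)$ every cap of mass $P$ has empirical mass $P+O(\sqrt{P\Lambda/n}+\Lambda/n)$. Let $nv\varepsilon^2$ be a large multiple of $\Lambda$. Then every cap on which $p\ge1+\kappa\varepsilon/2$ is dense, and no cap on which $p\le1-\kappa\varepsilon/2$ is dense.

Let $x$ be as in Observation 1. It lies at depth at least $\varepsilon/2$ in a ball $B'\subseteq B(o,R-\varepsilon/2)$ of radius $R/2$. If $x\in G$, then $B'$ shows that $x$ is accepted. If $x\notin G$, take any ball of radius $R/2$ containing $x$. Its centre is within $R-\varepsilon/2$ of the centre of $B'$, so one of its caps lies in $B'$ and is not dense. Hence $x$ is rejected.

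For the lower bound let $\varepsilon=\Lambda^{-1}n^{-2/(D+5)}$. Let $\beta$ equal $1$ within angle $L\sqrt\varepsilon$ of a fixed direction and vanish beyond angle $2L\sqrt\varepsilon$, with second derivatives $O(1/(L^2\varepsilon))$. For a large constant $L$, the boundary has principal curvatures close to $10$, so $p_\beta$ is regular. (For $D=1$ there is nothing to check.)

The $\chi^2$-divergence between $p_\beta$ and $p_0$ is $O(\varepsilon^{(D+5)/2})=o(1/n)$. The two samples can thus be coupled to agree with probability $1-o(1)$. Consider the region with radius between $r_0-6\varepsilon$ and $r_0-4\varepsilon$ and angle at most $L\sqrt\varepsilon/2$. It contains a sample point with probability $1-o(1)$, and the two densities require opposite labels for this point. ∎

#### 3.2.2 Inconsistency of (C) with resolution below the sample spacing

**Theorem 2.** *Let $D\ge2$ and $\varepsilon=\Lambda^{-4}n^{-1/D}$. For large $n$, no method satisfying (C), and no method satisfying (M), has resolution $\varepsilon$ for regular densities.*

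The proof rests on the following coupling. Moving each point separately from $p_0$ to $p_1$ would stretch close pairs too much, so we let each point drag its neighbours along.

**Lemma 1.** *Let $D$ and $\varepsilon$ be as in Theorem 2, and let $\eta=\varepsilon/\Lambda$. An i.i.d. sample $(X_i)$ from $p_0$ and an i.i.d. sample $(X_i')$ from $p_1$, both of size $n$, can be coupled so that with probability $1-o(1)$, for all $i$ and $k$,*

$$|X_i'-X_k'|\le(1+\eta)|X_i-X_k|\qquad\text{and}\qquad|X_i'-X_i|\le\eta.$$

*Proof.* Let $q_t=(1-t)p_0+tp_1$ and define the radial field

$$v(x)=\frac{x}{|x|^D}\int_0^{|x|}(p_0-p_1)(r)\,r^{D-1}dr.$$

Then $\partial_tq_t+\operatorname{div}v=0$. The field $v$ is smooth, has size $O(\varepsilon^2)$, and vanishes unless $|x|=r_0+O(\varepsilon)$.

Fix a smooth function $\chi$ supported in the unit ball and equal to $|x|^2/(2(D-1))$ near $0$. The matrix field $M=(\Delta\chi)\,\mathrm{Id}-\nabla^2\chi$ has divergence-free columns, and $M(0)=\mathrm{Id}$. Put $b=n^{-1/D}$. Starting from $X_i(0)=X_i$, move the points by

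$$\dot X_i(t)=V_t(X_i(t)),\qquad V_t(x)=\frac1{q_t(x)}\sum_{k=1}^nM\Big(\frac{x-X_k(t)}b\Big)v(X_k(t)).$$

The sum vanishes unless $|x|=r_0+O(b)$. There $q_t$ is smooth, $q_t\ge1/2$ and $|\nabla q_t|\le3$. So this is a smooth system with bounded derivatives on $(\mathbb R^D)^n$.

We claim that the points are i.i.d. from $q_t$ at every time $t$. Let $Q_t=\prod_iq_t(X_i)$. Then

$$Q_t\,V_t(X_i)=\Big(\prod_{l\ne i}q_t(X_l)\Big)\Big(v(X_i)+\sum_{k\ne i}M\Big(\frac{X_i-X_k}b\Big)v(X_k)\Big).$$

The terms with $k\ne i$ have divergence zero in $X_i$. Hence $\partial_tQ_t+\sum_i\operatorname{div}_{X_i}(Q_tV_t(X_i))=0$. This is the continuity equation of the system, so the claim holds. We set $X_i'=X_i(1)$.

Let $k_t$ be the largest number of points in a ball of radius $b$ at time $t$. There are $O(n)$ fixed balls of radius $2b$ such that every ball of radius $b$ meeting the support lies in one of them. Each holds a binomial number of points with mean $O(1)$, so $\mathbb Ek_t=O(\Lambda)$. By Markov's inequality, $\int_0^1k_t\,dt\le\Lambda^2$ with probability $1-o(1)$.

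The field $V_t$ has size $O(k_t\varepsilon^2)$ and Lipschitz constant $O(k_t\varepsilon^2/b)$. Thus each point moves by $O(\Lambda^2\varepsilon^2)\le\eta$. By Grönwall's inequality, each distance grows by a factor of at most

$$\exp\big(O(\Lambda^2\varepsilon^2/b)\big)=\exp\big(O(\varepsilon/\Lambda^2)\big)\le1+\eta.\qquad∎$$

*Proof of Theorem 2.* Suppose $f$ has resolution $\varepsilon$. Take the coupling of Lemma 1 and put $Y_i=(1+\eta)X_i$. Then $Y$ is an i.i.d. sample from a regular density whose normal region is a ball of radius $r_0+O(\eta)$. The normal region for $X'$ is the ball of radius $r_0-10\varepsilon$.

With probability at least $1/3-o(1)$, all of the following hold:

- the conclusions of Lemma 1;
- $f$ meets its guarantee on both $Y$ and $X'$;
- some index $i_0$ has $r_0-6\varepsilon\le|X_{i_0}|\le r_0-4\varepsilon$.

Fix such an outcome. Every distance in $X'$ is at most the corresponding distance in $Y$. Let $I$ and $I'$ be the inliers of $Y$ and $X'$. If $i\in I'$, then $|X_i'|<r_0-9\varepsilon$, so $|Y_i|<r_0-8\varepsilon$ and $i\in I$. Also $i_0\in I\setminus I'$. Thus $I'\subsetneq I$, which contradicts (M).

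For (C), define a third dataset $Z$. Put $Z_i=X_i'$ for $i\in I$. Place the remaining points so that every distance involving one of them exceeds all distances in $Y$ and $X'$.

Then $Z$ is a consistent transformation of $Y$. It is also a consistent transformation of $X'$, since distances within $I$ are unchanged and every index outside $I$ is an outlier of $X'$. So (C) gives $I=I'$, a contradiction. ∎

**Remark 1.** The proof uses (C) only for point sets in $\mathbb R^D$, and it also applies to a method drawn at random from a family of consistent methods. It involves just two densities. An unrestricted method can tell them apart with $O(\varepsilon^{-3})$ points in any fixed dimension, by counting the points in the shell $\big||x|-r_0\big|\le20\varepsilon$. The statement for (M) covers fixed thresholds on the $k$-nearest neighbour distance, and the noise points of DBSCAN with fixed parameters.

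#### 3.2.3 A method satisfying (C), (R), (PI) and (M)

Let $K(r)=(2\pi)^{-D/2}e^{-r^2/2}$ for $r\le\Lambda$ and $K(r)=0$ otherwise. For a vector $x$ we write $K(x)=K(|x|)$. Given a bandwidth $h$, the pair $\{i,j\}$ has *weight* $K(d_{ij}/h)$. Let

$$F(I)=\sum_{\{i,j\}\subseteq I}K(d_{ij}/h)-\tau|I|,\qquad\tau=\tfrac12nh^D.$$

We will also use this objective with point-dependent costs $c$ in place of $\tau$. For disjoint sets $U$ and $I$, let $\operatorname{gain}_c(U\mid I)$ be the change in the objective when $U$ is added to $I$. It equals the weight inside $U$, plus the weight between $U$ and $I$, minus the cost of $U$. It can only grow when $I$ grows, when weights grow or when costs fall.

For two maximizers $I$ and $I'$ we therefore have $\operatorname{gain}(I\setminus I'\mid I')\ge\operatorname{gain}(I\setminus I'\mid I\cap I')\ge0$. So their union is a maximizer, and there is a largest maximizer $J$. It satisfies

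$$\operatorname{gain}(U\mid J\setminus U)\ge0\ \text{ for }U\subseteq J,\qquad\operatorname{gain}(U\mid J)<0\ \text{ for nonempty }U\text{ disjoint from }J.\tag{1}$$

The method $\mathsf{mincut}\text{-}h$ declares $J$ to be the inliers.

**Observation 3.** *The method $\mathsf{mincut}\text{-}h$ satisfies (C), (PI) and (M). It satisfies (R) if $nh^D<(n/2-1)K(1)$. It is computed by one minimum cut on $n+2$ nodes.*

*Proof.* (PI) is clear. For (C), let $F'$ be the objective after a consistent transformation. Weights inside $J$ have not decreased, and other weights have not increased. So $F'(J)-F'(I)\ge F(J)-F(I)\ge0$ for all $I$. Thus $J$ maximizes $F'$. Every maximizer of $F'$ also maximizes $F$, and hence lies in $J$.

For (M), let $J'$ be the inliers for $d'\le d$ and let $U=J\setminus J'$. The gain of adding $U$ to $J'$ under $d'$ is at least that of adding it to $J\cap J'$ under $d$. By (1), $U$ is empty.

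For (R), give the $k\ge n/2$ intended inliers pairwise distance $h$, and set all other distances to $(\Lambda+1)h$. The intended outliers have no weight and are rejected. On subsets of the other points, $F$ is a convex function of the size that is zero at size $0$ and positive at size $k$. So all $k$ points are accepted.

Finally, $F(I)=\sum_{i\in I}(\deg(i)/2-\tau)-\operatorname{cut}(I)/2$ in the weighted graph. Maximizing this is a minimum source–sink cut problem [5]. ∎

**Remark 2.** The Exile axiom of [17] requires flagging a point whose distance to the others exceeds their diameter. It cannot be added to (C) and (R). By (R), some metric with positive distances has no outliers. Shrinking its distances can create an exiled point, and (C) keeps the output empty. The claim in [17, Theorem 2] that these three axioms are compatible therefore does not hold as stated.

**Conventions.** From now on, $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le\Lambda^{C}Y$ for large $n$, with $C$ depending only on $D$. We set

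$$\theta=\Lambda^{-A}.$$

The finitely many hidden exponents below do not depend on $A$, and we choose $A=A(D)$ larger than all of them. In particular $\tilde O(\theta)=o(1)$.

A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in the parameters. An event holds *w.h.p.* if its failure probability is negligible. We take unions of polynomially many such failure events without comment. In estimates we treat $K$ as the Gaussian density, since the difference is negligible.

**Lemma 2.** *Let $\Pi$ be a Poisson process whose expected number of points is at most $\nu$, where $\nu\ge1$.*

*(a) If $|u|\le1$, then w.h.p. $\sum_{x\in\Pi}u(x)$ is within $\tilde O(\sqrt\nu)$ of its mean.*

*(b) Let $\mathcal S$ be a family of configurations that is closed under deleting points. Suppose $V$ changes by at most $L$ when a point is deleted from a member of $\mathcal S$. Then there is a number $v$ such that w.h.p. either $\Pi\notin\mathcal S$ or $|V(\Pi)-v|\lesssim L\sqrt\nu$.*

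*Proof.* Part (a) is Bernstein's inequality. For (b), compare two members of $\mathcal S$ through their intersection. This shows that $V$ is $L$-Lipschitz on $\mathcal S$ for the size of the symmetric difference. Extend it to an $L$-Lipschitz function on all configurations.

Write $\Pi$ as an initial segment of an i.i.d. sequence. Its length is w.h.p. within $\tilde O(\sqrt\nu)$ of a fixed integer $k\le\nu$. Now apply McDiarmid's inequality to the first $k$ points. ∎

By the Mecke formula [9], part (a) holds simultaneously for functions $u_x$ attached to the points $x\in\Pi$, with the sums taken over $x'\ne x$. We only use this in regions with polynomially many expected points.

#### 3.2.4 A flat boundary

Let $D\ge2$ and $m=D-1$. In this section the bandwidth is $1$. Let $\mathbb T$ be the $m$-dimensional flat torus of side $\ell$. Let $\Pi$ be a Poisson process of intensity $N$ on $\mathbb T\times\mathbb R$, with points $x=(y,z)$.

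The *slab* is the region $|z|\le10\theta$. A set $I\subseteq\Pi$ is *admissible* if it contains all points below the slab and none above it. Pairs have weight $K(x-x')$, and points have cost

$$c(x)=N\big(\tfrac12+\mu(z-g(y))\big).$$

The term with $\mu$ pulls the boundary of $I$ weakly towards the graph of a function $g$.

Let $H=\Pi\cap\{z\le0\}$, and let $\Phi_I(x)=\sum_{x'\in I,\,x'\ne x}K(x-x')$. With signs $\sigma_x=1_I(x)-1_H(x)$, the objective of $I$ relative to $H$ is

$$E_\Pi(I)=\sum_x\sigma_x\big(\Phi_H(x)-c(x)\big)+\sum_{\{x,x'\}}\sigma_x\sigma_{x'}K(x-x').\tag{2}$$

Let $V(\Pi)$ be its maximum over admissible sets, and let $I_{\mu,g}$ be the largest maximizer. It satisfies (1) for all sets $U$ in the slab.

**Lemma 3.** *Let $\mu\in[1/n,1/2]$ be a power of two. Suppose*

$$\Lambda^3\mu^{-1/2}\le\ell\le n,\qquad\theta^{-8}\max\{1,\mu^{(D-5)/2}\}\le N\le n,$$

*and $|g|\le\theta$, $|\nabla g|\le1$, $\|\nabla^2g\|\le\theta^2\mu$. Then w.h.p.*

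$$\Pi\cap\{z\le g(y)-\theta/4\}\ \subseteq\ I_{\mu,g}\ \subseteq\ \{z<g(y)+\theta/4\}.$$

*Proof.* Write $I=I_{\mu,g}$ and $\delta=N^{-1/2}\le\theta^4$. Let $\gamma$ be the standard normal density on $\mathbb R$, let $\Gamma(z)=\int_z^\infty\gamma$, and let $c_0=\gamma(0)$. Let $\gamma_j$ be the Gaussian density on $\mathbb T$ with variance $j$ per coordinate. Define the smoothed heights

$$u_j(y)=\frac1N\sum_{x'}\sigma_{x'}\gamma_j(y-y').$$

W.h.p. the slab contains $\tilde O(\theta N)$ points over every unit cube of $\mathbb T$. So $u_j$ and $\nabla u_1$ are $\tilde O(\theta)$.

For the points $x\in\Pi$ in the slab, Lemma 2(a) gives w.h.p.

$$\Phi_H(x)=N\big(\Gamma(z)+\tilde O(\delta)\big)=N\big(\tfrac12-c_0z+\tilde O(\theta^3)\big).$$

Within the slab, $K(x-x')=c_0\gamma_1(y-y')(1+O(\theta^2))$. Therefore

$$\frac{\Phi_I(x)-c(x)}N=c_0\big(u_1(y)-z\big)+\mu\big(g(y)-z\big)+\tilde O(\theta^3).\tag{3}$$

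By (1), the left side is nonnegative exactly when $x\in I$. It thus suffices to prove that w.h.p.

$$\sup_y|u_1(y)-g(y)|\lesssim\theta^2.\tag{4}$$

We use induction, halving $\mu$ at each step.

**Step 1: a rough bound.** We first check the conclusion of the lemma for $\mu=1$ and $g=0$. W.h.p. each point in the slab has weight $N(1/2+\tilde O(\delta))$ to the points lower than itself. If the highest point of $I$ has $z>0$, then $\Phi_I(x)\ge c(x)$ forces $z\lesssim\delta$. Likewise, if the lowest point outside $I$ has $z<0$, then $|z|\lesssim\delta$.

Now let $\mu\le1/2$. Let $I^\pm$ be the largest maximizers for the problem with parameters $(2\mu,0)$, with slab and costs translated vertically by $\pm6\theta$. Their costs $c^\pm=N(1/2+2\mu(z\mp6\theta))$ satisfy $c^+\le c\le c^-$ on our slab.

The set $U=I\setminus I^+$ lies in both slabs concerned, and

$$\operatorname{gain}_{c^+}(U\mid I^+)\ge\operatorname{gain}_c(U\mid I\setminus U)\ge0.$$

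So $U$ is empty by (1). In the same way $I^-\subseteq I$. The induction hypothesis for $I^\pm$ gives w.h.p.

$$\Pi\cap\{z\le-7\theta\}\subseteq I\subseteq\{z<7\theta\}.\tag{5}$$

**Step 2: a bending map.** Fix $y_0\in\mathbb T$, a sign, and an integer $1\le j\le\lceil\Lambda^2/\mu\rceil$. Put $w=\sqrt j$, so that $\mu\lesssim w^{-2}$. Let

$$s(y)=\pm\theta^2w^m\gamma_j(y-y_0).$$

Cut $s$ off smoothly between distances $\Lambda w$ and $2\Lambda w$ from $y_0$, which is a negligible change. Then $\|\nabla^ks\|\lesssim\theta^2w^{-k}$ for $0\le k\le3$.

Let $\zeta$ be smooth and compactly supported, with $\zeta(z)=z^2/2$ for $|z|\le3\Lambda$. The vector field

$$X(y,z)=\big(-\zeta'(z)\nabla s(y),\ s(y)+\zeta(z)\Delta s(y)\big)$$

has divergence zero. Its time-one flow $T$ preserves volume, and is the identity outside the cylinder $\mathcal C=\{|y-y_0|\le2\Lambda w\}$. Hence, conditionally on the points outside $\mathcal C$, the processes $T\Pi$ and $\Pi$ have the same law.

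The speed of the flow on $\{|z|\le3\Lambda\}$ is $\tilde O(\theta^2)$. So by (5), both $TI$ and $TH$ are admissible in $T\Pi$.

We need three estimates for $x=(y,z)$ in the slab. Write $Tx=(y^*,z^*)$. The height stays $O(\theta)$ along the trajectory, so

$$|y^*-y|\lesssim\theta^3/w,\qquad z^*=z+s(y^*)+\tilde O(\theta^4/w^2)=z+s(y)+\tilde O(\theta^4/w^2).\tag{6}$$

In particular, $\Omega=T(\{z\le0\})$ lies between the two regions $\{z\le s(y)\pm\tilde O(\theta^4/w^2)\}$.

Next, on $\{|z|\le3\Lambda\}$ the symmetric part of $\nabla X$ has blocks $-z\nabla^2s$, $z\Delta s$ and $z^2\nabla\Delta s/4$. The terms with $\nabla s$ cancel, which is the reason for bending rather than shifting. These blocks are $\tilde O(\theta^2/w^2)$. Differentiating the squared distance of two nearby trajectories gives, for every $x'$,

$$|K(Tx-Tx')-K(x-x')|\lesssim\theta^2/w^2.\tag{7}$$

The left side vanishes if $|x-x'|>\Lambda+1$.

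Finally, volume preservation and (6) give

$$\int_{z'\le0}K(Tx-Tx')\,dx'=\int_\Omega K(Tx-x')\,dx'=\int\gamma_1(y^*-y')\,\Gamma\big(z+s(y^*)-s(y')\big)dy'+\tilde O(\theta^4/w^2).$$

By Taylor's theorem this equals $\Gamma(z)+\gamma(z)(\gamma_1*s-s)(y^*)+\tilde O(\theta^4/w^2)$. The function $\gamma_1*s-s$ is $\tilde O(\theta^2/w^2)$, and its gradient is $\tilde O(\theta^2/w^3)$. Since $\gamma(z)=c_0+O(\theta^2)$, we obtain

$$\int_{z'\le0}\big[K(Tx-Tx')-K(x-x')\big]dx'=c_0(\gamma_1*s-s)(y)+\tilde O(\theta^4/w^2).\tag{8}$$

**Step 3: the effect on the objective.** Put $\xi=N^2\theta^4w^{m-2}$. The assumption on $N$ gives

$$N\sqrt{Nw^m}=N^2\delta w^{m/2}\lesssim\xi.\tag{9}$$

For $m\ge4$ this follows from $\delta\le\theta^4$. For $m<4$ it follows from $\delta\le\theta^4\mu^{(4-m)/4}$ and $\mu\lesssim w^{-2}$.

Since $TI$ is admissible,

$$V(T\Pi)-V(\Pi)\ \ge\ \big[E_{T\Pi}(TI)-E_{T\Pi}(TH)-E_\Pi(I)\big]+E_{T\Pi}(TH).\tag{10}$$

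We estimate the three parts of (10) in turn.

*The left side.* Condition on the points outside $\mathcal C$. Inside $\mathcal C$, only the points with $|z|\le\Lambda+1$ affect $V$, and their expected number is $\tilde O(Nw^m)$. Let $\mathcal S$ consist of the configurations in which every unit cube meeting $\{|z|\le3\Lambda\}$ holds at most $\Lambda N$ points, counting the conditioned ones. Both $\Pi$ and $T\Pi$ are in $\mathcal S$ w.h.p.

On $\mathcal S$, deleting a point changes every value of (2), and hence $V$, by $\tilde O(N)$. Lemma 2(b) applies to $\Pi$ and $T\Pi$ with the same number $v$. By (9), the left side of (10) is w.h.p. $\tilde O(\xi)$.

*The bracket.* The difference $E_{T\Pi}(TI)-E_{T\Pi}(TH)$ is expression (2), with the same signs and with every point moved by $T$. So the bracket is the change in (2) caused by moving the points. Only the $\tilde O(\theta Nw^m)$ slab points within distance $\Lambda+1$ of $\mathcal C$ contribute. W.h.p. the following hold for each such point $x$.

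- By (7), (8) and Lemma 2(a), $\Phi_H(x)$ changes by $N[c_0(\gamma_1*s-s)(y)+\tilde O(\theta^4/w^2)]$.
- By (6) and $\mu\lesssim w^{-2}$, the cost changes by $N[\mu s(y)+\tilde O(\theta^3/w^2)]$.
- By (7), the pair terms involving $x$ change by $\tilde O(\theta N\cdot\theta^2/w^2)$ in total.

These estimates do not depend on the signs. Summing them and using $\gamma_1*\gamma_j=\gamma_{j+1}$, the bracket equals

$$\pm N^2\theta^2w^m\big[c_0u_{j+1}-(c_0+\mu)u_j\big](y_0)+\tilde O(\xi).$$

*The last term.* We have $TH=T\Pi\cap\Omega$ for the deterministic region $\Omega$. So this term is a function of the Poisson process $T\Pi$ on a set of volume $\tilde O(w^m)$. As above, it is w.h.p. within $\tilde O(\xi)$ of a constant. Its second moment is polynomial in $n$, so we may take this constant to be its mean.

With $\sigma=1_\Omega-1_{\{z\le0\}}$, the mean divided by $N^2$ is

$$\int\sigma(x)\big[\Gamma(z)-\tfrac12-\mu(z-g(y))\big]dx+\frac12\iint\sigma(x)\sigma(x')K(x-x')\,dx\,dx'.$$

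Replacing $\Omega$ by $\{z\le s(y)\}$ changes $\sigma$ on a set of volume $\tilde O(\theta^4w^{m-2})$, and changes this expression by at most the same order.

Let $\Psi$ be the even function with $\Psi(0)=0$ and $\Psi''=\gamma$. Then $\Gamma-1/2=-\Psi'$ and $0\le\Psi(t)\le t^2$. Also

$$\int_0^t\!\int_0^{t'}\gamma(z-z')\,dz'\,dz=\Psi(t)+\Psi(t')-\Psi(t-t').$$

After the replacement, the expression therefore equals

$$-\frac12\iint\gamma_1(y-y')\Psi\big(s(y)-s(y')\big)dy\,dy'-\frac\mu2\int s^2+\mu\int gs.$$

Its first two terms are $\tilde O(\theta^4w^{m-2})$. Thus w.h.p.

$$E_{T\Pi}(TH)=\pm N^2\theta^2w^m\mu\,(\gamma_j*g)(y_0)+\tilde O(\xi).$$

We insert the three estimates in (10), use both signs, and divide by $N^2\theta^2w^m$. This gives w.h.p.

$$\big|(c_0+\mu)u_j-c_0u_{j+1}-\mu\,\gamma_j*g\big|(y_0)\lesssim\theta^2/j.\tag{11}$$

**Step 4: summing over scales.** W.h.p. (11) holds for all $j\le\lceil\Lambda^2/\mu\rceil$ and all $y_0$ in a $1/n$-net of $\mathbb T$. We have $\mu|\gamma_j*g-g|\lesssim j\theta^2\mu^2\lesssim\theta^2/j$. With $q=c_0/(c_0+\mu)\le e^{-\mu}$, it follows that

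$$|u_j-g|(y_0)\le q\,|u_{j+1}-g|(y_0)+\tilde O(\theta^2/j).$$

The sum of the $1/j$ is $O(\Lambda)$, and $q^{\Lambda^2/\mu}$ is negligible. Iterating proves (4) on the net, and the gradient bounds extend it to $\mathbb T$.

Each induction step at most doubles the failure probability and adds a negligible amount. There are at most $\log_2n$ steps, so the total is negligible. ∎

#### 3.2.5 Curved boundaries

We now fix the parameters

$$\varepsilon=\Lambda^{C}n^{-\alpha},\qquad h=\theta^3\varepsilon,\qquad N_0=nh^D=2\tau.$$

Let $\mu$ be the power of two in $(\varepsilon/2,\varepsilon]$. By the definition of $\alpha$, both $n\varepsilon^D$ and $n\varepsilon^{(D+5)/2}$ are at least $\Lambda^{C}$. We choose $C=C(D)$ so large that

$$N_0/2\ge\theta^{-8}\max\{1,\mu^{(D-5)/2}\}.$$

**Lemma 4.** *Let $p$ be regular, and let $B(o,R)$ lie on one side of $\partial G$. Then w.h.p. $\mathsf{mincut}\text{-}h$ labels all sample points in $B(o,R-3\varepsilon/4)$ correctly.*

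*Proof.* Move $o$ to the origin and measure lengths in units of $h$. Write $B_r=B(0,r)$, $\rho_0=R/(2h)$ and $\rho_1=(R-\varepsilon/2)/h$. Let $J$ be the set of inliers. We call the case $B(o,R)\subseteq G$ the *inner case* and the other the *outer case*. Upper signs below refer to the inner case.

The sample can be coupled to lie w.h.p. between two Poisson processes with intensities $(n-\Lambda^2\sqrt n)p$ and $(n+\Lambda^2\sqrt n)p$ in the original units. Here $\Lambda^2/\sqrt n=o(\varepsilon)$. By thinning or adding points, and using the margin condition, we obtain two homogeneous Poisson processes:

- $\Pi$ on $B_{\rho_1+4\Lambda}$, with intensity $N=N_0(1\pm\kappa\varepsilon/4)$;
- $\Pi'$ on $B_{\rho_0+\Lambda}$, with intensity $N'=N_0(1\pm\kappa R/4)$.

In the inner case both are contained in the sample, and $\Pi'$ contains $\Pi$ on its ball. In the outer case each contains the sample on its ball.

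**Step 1: the ball $B_{\rho_0}$.** We share the weight of each pair between its endpoints. Let

$$a(x,x')=\frac12+\frac12\operatorname{sgn}(|x|-|x'|)\min\Big\{1,\frac{|x|+|x'|}{\rho_0}\Big\}.$$

Then $a\in[0,1]$ and $a(x,x')+a(x',x)=1$. Also $a(x,x')=0$ if $x\in B_{\rho_0}$ and $x'\notin B_{\rho_0}$.

For $|x-x'|\le\Lambda$, the minimum equals $\min\{1,2|x|/\rho_0\}+\tilde O(1/\rho_0)$. Comparing the sphere through $x$ with its tangent plane gives

$$\int K(x-x')\operatorname{sgn}(|x|-|x'|)\,dx'=\tilde O(1/|x|).$$

By Lemma 2(a), w.h.p. for all $x\in\Pi'\cap B_{\rho_0}$, both sums

$$\sum_{x'\in\Pi',\,x'\ne x}K(x-x')a(x,x')\qquad\text{and}\qquad\sum_{x'\in\Pi',\,x'\ne x}K(x-x')a(x',x)$$

equal $N'\big(1/2+\tilde O(N_0^{-1/2}+1/\rho_0)\big)$. They exceed $\tau$ in the inner case and are below $\tau$ in the outer case.

In the inner case let $U=(\Pi'\cap B_{\rho_0})\setminus J$. Adding up the first sum over $x\in U$ counts only pairs inside $U$ and pairs between $U$ and $J$, each at most once. Hence $\operatorname{gain}_\tau(U\mid J)\ge0$, and $U$ is empty by (1).

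In the outer case let $U=J\cap B_{\rho_0}$. Adding up the second sum over $x\in U$ counts every pair inside $U$, and every pair between $U$ and $J\setminus U$, in full. If $U$ were nonempty we would get $\operatorname{gain}_\tau(U\mid J\setminus U)<0$, contrary to (1).

We have shown the following statement for $r=\rho_0$:

$$\Pi\cap B_r\subseteq J\ \text{ in the inner case},\qquad J\cap B_r=\emptyset\ \text{ in the outer case}.\tag{12}$$

If $D=1$, then $N_0^{-1/2}+1/\rho_1=O(\theta^3\varepsilon)$. The same argument with $\Pi$ and $\rho_1$ then gives (12) for $r=\rho_1$, and we go to Step 3.

**Step 2: growing the ball.** Let $D\ge2$ and $\rho_0\le r\le\rho_1$. We show that w.h.p. (12) for $r$ implies (12) for $r+\theta/2$.

Let $W=C_1(\theta\mu)^{-1/2}$. For a large constant $C_1$, there is a function $g$ satisfying the bounds in Lemma 3, with $g=\theta$ for $|y|\le W/2$ and $g=-\theta$ for $|y|\ge W$.

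Fix $x_0\in\partial B_r$. Use coordinates $(y,z)$ centred at $x_0$, with the $z$-axis pointing away from the origin in the inner case and towards it in the outer case. Consider the window

$$Q=[-2W,2W]^m\times[-2\Lambda,2\Lambda].$$

Since $W^2/r=O(\theta^2)$, we have $Q\subseteq B_{r+3\Lambda}$. For the same reason, $B_r$ contains $Q\cap\{z\le-\theta/2\}$ in the inner case and $Q\cap\{z\ge\theta/2\}$ in the outer case.

Identify opposite sides of $[-2W,2W]^m$ to form a torus. Extend $\Pi\cap Q$ by independent points to a Poisson process on $\mathbb T\times\mathbb R$. Apply Lemma 3 with profile $\pm g$, and let $I$ be the resulting set. On the slab, the costs are $c=N(1/2+O(\varepsilon\theta))$. So $c>\tau$ in the inner case and $c<\tau$ in the outer case.

Let $U=(I\cap Q)\setminus J$ in the inner case and $U=(J\cap Q)\setminus I$ in the outer case. By Lemma 3 and (12), in both cases $U\subseteq\{|y|<W,\ |z|\le2\theta\}$. Since $W>\Lambda$, all pairs of positive weight that meet $U$ lie in $Q$, and have the same weight on the torus as in $\mathbb R^D$.

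In the inner case, every point of $I\setminus U$ in $Q$ belongs to $J$. Thus

$$\operatorname{gain}_\tau(U\mid J)\ge\operatorname{gain}_c(U\mid I\setminus U)\ge0.$$

In the outer case, every point of $J\setminus U$ in $Q$ belongs to $I$. For nonempty $U$ this gives

$$\operatorname{gain}_\tau(U\mid J\setminus U)\le\operatorname{gain}_c(U\mid I)<0.$$

In both cases (1) shows that $U$ is empty.

On $B_{r+\theta/2}$ we have $\pm z\le\theta/2$, while the profile equals $\pm\theta$ for $|y|\le W/2$. Lemma 3 therefore gives (12) for the part of $B_{r+\theta/2}$ within distance $2$ of $x_0$. Letting $x_0$ range over a $1$-net of $\partial B_r$ completes the step. After polynomially many steps, (12) holds for $r=\rho_1$.

**Step 3: the remaining sample points.** The ball in the statement is contained in $B_{\rho_1-\Lambda}$, so the outer case is finished. In the inner case, Lemma 2(a) on a $1/n$-net shows that w.h.p. every location in $B_{\rho_1-\Lambda}$ has weight at least $0.9N>\tau$ to $\Pi\cap B_{\rho_1}\subseteq J$. By (1), every sample point there is in $J$. ∎

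*Proof of Theorem 1, part 2.* Since $h\to0$, Observation 3 gives the four axioms and the computation. It remains to cover the sample by polynomially many of the balls in Lemma 4.

Call a location $x$ *light* if $B(x,\Lambda h)$ has mass at most $n^{-3}$. With probability at least $1-1/n$, no light sample point has another sample point within distance $\Lambda h$. All light sample points are then outliers. A light point at distance at least $\varepsilon$ from $\partial G$ lies outside $G$, because $p\ge1$ on $G$ and $nh^D\ge1$. So its label is correct.

Among the locations that are not light and are at distance at least $\varepsilon$ from $\partial G$, choose a maximal $2\Lambda h$-separated set. It has at most $n^3$ elements, since their balls of radius $\Lambda h$ are disjoint. Apply Observation 1 and Lemma 4 to each element. As $2\Lambda h<\varepsilon/4$, the resulting balls $B(o,R-3\varepsilon/4)$ cover all these locations.

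Hence, with probability at least $1-2/n$, all sample points at distance at least $\varepsilon$ from $\partial G$ are labelled correctly. ∎

## 4 Conclusion

For a given density level with a rolling ball boundary and a linear margin, we have determined the best resolution of consistent anomaly detection up to logarithmic factors. Up to dimension five, a user can ask for Consistency, Richness and Permutation Invariance without changing the exponent. From dimension six on, every consistent method needs polynomially more data than an unrestricted one. In each fixed dimension, one minimum cut attains the best exponent that Consistency allows.

These results are asymptotic, and we have not optimized the powers of the logarithm. They concern the distance from the boundary of the worst mislabelled point, rather than the fraction of mislabelled points. The densities in Theorem 2 are uniformly Lipschitz, but their higher derivatives grow with $n$. The price of Consistency for average error, for densities with bounded higher derivatives, and under data poisoning remains open.
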